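# NULL RECURRENT TIME SERIES AS STATIONARY SAMPLES OF INDEPENDENT SIZE

Claude

*Autonomous unpublished manuscript*

A local nonparametric estimator for a recurrent Markov chain uses only the transitions that start in some window. If the window is fixed and satisfies a one-step minorization, these transitions form a uniformly ergodic chain, but their number $N_n$ is random. We ask when $N_n$ is asymptotically independent of the data in total variation, since limit theorems for stationary mixing samples then carry over without new proofs. One negligibility condition is shown to be necessary and sufficient. This is proved for every Harris recurrent chain when an arbitrarily small random fraction of the sample is discarded, and for every β-null recurrent chain when the last $(\log N_n)^2$ observations are discarded. For null recurrent first-order autoregressions with Gaussian errors, bounded drift and bounded, uniformly nondegenerate volatility, no tail condition and no discarding are needed. Any statistic that converges weakly at deterministic sample sizes, and is asymptotically insensitive to one added observation, keeps its limit law at the sample size $N_n$. Without randomization, the independence fails when the return time is nonconstant and has finite variance.

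*AMS subject classifications.* Primary 62M10, 62G20; secondary 60J05, 60K15.

*Key words and phrases.* Null recurrent Markov chain, random sample size, total variation, transfer principle, Anscombe's condition.

**1. Introduction.** Karlsen and Tjøstheim (2001), henceforth KT, set out to do for nonstationary series what mixing theory had done for stationary ones [e.g., Robinson (1983)]. They proved that kernel estimators in a null recurrent Markov chain are asymptotically normal, provided the recurrence time has a regularly varying tail of index $\beta\in(0,1)$. Their formulas are the stationary ones, with the sample size replaced by the number of visits to a set. They left the general null recurrent case open.

The theory has since grown one procedure at a time. There are results on cointegrating regression [Karlsen, Myklebust and Tjøstheim (2007)], partially linear models [Chen, Gao and Li (2012)], uniform consistency [Gao, Kanaya, Li and Tjøstheim (2015)] and nonlinear least squares [Li, Tjøstheim and Gao (2016)]. More recent work treats monotone regression [Bertail, Durot and Fernández (2024)] and the bootstrap [Fernández (2024)]. Each time, the dependence between the observations and their number must be handled again. The usual tool is the asymptotic independence of a Brownian motion and a subordinator [Kasahara (1984), Höpfner and Löcherbach (2003)]. That is a statement about weak convergence of sums, and it uses regular variation. Without regular variation, Chen (1999) and Löcherbach and Loukianova (2008) found the order of magnitude of additive functionals.

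The purpose of this paper is to settle the dependence question for all procedures based on a fixed window at once. We show that the data are close, in total variation, to a sample from a uniformly ergodic chain whose size was drawn independently. The window is assumed throughout to satisfy a one-step minorization, as in KT. There are three main results.

1. For every Harris recurrent chain, one negligibility condition is necessary and sufficient for independence after an arbitrarily small random fraction of the sample is discarded (Theorem 4.1).
2. For β-null recurrent chains, and also for $\beta=0$, the same condition is necessary and sufficient when only the last $(\log N_n)^2$ observations are discarded (Theorem 4.2).
3. Under a Harnack-type condition, null recurrence alone makes the sample size depend on the observed data, asymptotically, only through the last observation (Theorem 4.3). The condition holds for first-order Gaussian autoregressions with bounded drift and bounded, uniformly nondegenerate volatility.

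The third result gives a strong transfer principle. If $\Theta_m$ converges in law and $\Theta_m-\Theta_{m-1}\to0$ in probability, then $\Theta_{N_n}$ has the same limit. The theorem of Anscombe (1952) requires stability over a number of steps proportional to $m$, and for arbitrary random indices this cannot be avoided [Aldous (1978)]. Here one step is enough. The underlying independence fails when the return time is nonconstant with finite variance (Proposition 4.1). In this respect null recurrent series are simpler than ordinary stationary ones.

The closest predecessor in spirit is Delattre and Hoffmann (2002). They proved that a scalar null recurrent diffusion with compactly supported drift is equivalent, in Le Cam's sense, to a Gaussian white noise model with random noise level. Their result concerns one model and allows a transformation of the data. We know of no earlier result on independence in total variation between the local data themselves and their number.

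Section 2 explains the mechanism, and Section 3 contains the Markov theory and the conditions. The main theorems are in Section 4, their statistical consequences in Section 5 and examples in Section 6. A smoothing lemma is proved in the Appendix.

**2. Motivation and intuition.** Fix a window $C$ and record the pair $(X_t,X_{t+1})$ whenever $X_t\in C$. Call the pairs $Z_1,Z_2,\dots$. With a compactly supported kernel and a small bandwidth, estimates of the conditional mean, variance or quantiles at interior points of $C$ are functions of this record. The record is ergodic even when the chain is null recurrent. If sampling continued until a prescribed number of pairs had been collected, stationary theory would apply. This is how the normal approximation is examined in the simulations of KT, Section 6. An actual series, however, ends at a fixed time $n$. It supplies $N_n$ pairs, and $N_n$ is determined by the same path as the pairs.

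For a random walk, $N_n$ is of order $\sqrt n$, and nearly all the time up to $n$ is spent in a few long absences from $C$. These absences determine $N_n$. The record shows where an absence began and where it ended, but not how long it lasted. If the end points of a long absence resemble those of many short ones, the record carries no information on $N_n$. The exception is its last entry, which is known to precede a long absence. Our negligibility condition says that no pair of end points announces a long absence.

A general null recurrent chain need not spend its time in a few absences, and a second mechanism is then at work. Roughly, knowledge of $m$ recorded pairs shifts the distribution of the elapsed time by an amount of order $\sqrt m$. When the return time has infinite variance, the unrecorded part of the path adds noise of larger order, which hides the shift. When the variance is finite, the two have the same order and the dependence remains.

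**3. Markov theory.**

3.1. *Notation and the record.* Let $\{X_t,t\ge0\}$ be a Harris recurrent chain on a standard Borel space $E$, with transition probability $P$ and invariant measure $\pi$. Its law for the initial distribution $\lambda$ is $\mathbf P_\lambda$. We write $\|\cdot\|$ for total variation distance and $[x]$ for the integer part. Fix a set $C$ with $\pi(C)>0$. The following is always assumed.

**A₀.** There are $\delta\in(0,1)$ and a probability $\nu$ on $C$ such that $P(x,\cdot)\ge\delta\nu$ for all $x\in C$.

Let $t_1<t_2<\cdots$ be the times $t\ge0$ at which $X_t\in C$. Put

$$V_j=X_{t_j},\quad Y_j=X_{t_j+1},\quad Z_j=(V_j,Y_j),\quad W_j=(Y_j,V_{j+1}),\quad r_j=t_{j+1}-t_j.$$

We call $\{Z_j\}$ the *record* and $r_j$ the $j$th *gap*. With $S_m=t_{m+1}$ and $N_n=\#\{j:t_j\le n\}$,

$$\{N_n\le m\}=\{S_m>n\}.\tag{3.1}$$

In KT, $N_n$ is denoted by $T_C(n)$. Let $\mathscr G_j=\sigma(V_1,W_1,\dots,W_j)$, taken to be trivial for $j\le0$. It contains $Z_1,\dots,Z_j$. Let $\mathscr G$ be generated by the whole record.

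For $w=(y,v)$, let $F_w$ be the conditional law of $1+\min\{t\ge0:X_t\in C\}$, given that the chain starts at $y$ and enters $C$ at $v$. Write $\bar F_w(u)=F_w((u,\infty))$. By the strong Markov property, given $\mathscr G$ and $t_1$ the gaps are independent with laws $F_{W_j}$.

We use the splitting technique [Nummelin (1984)] in its random mapping form. Put $\omega_0=(t_1,V_1)$. By A₀ we may write

$$W_j=\Psi(V_j,\omega_j),\qquad j\ge1,$$

where the $\omega_j$ are iid and independent of $\omega_0$. With probability $\delta$, $\omega_j$ is a *reset*: it produces $W_j=(y,y)$, with $y$ drawn from $\nu$, whatever the value of $V_j$. The gaps are drawn afterwards from the laws $F_{W_j}$.

3.2. *The stationary record and the size of the sample.* Two records driven by the same $\omega_1,\omega_2,\dots$ have the same $W_j$ from the first reset on. Hence $\{V_j\}$ has a unique invariant law, namely $\pi(\cdot\cap C)/\pi(C)$. Let $\mathbf P^*$ denote the law of the chain with this initial distribution.

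Under $\mathbf P^*$ we have $t_1=0$, and $\{(Z_j,W_j,r_j)\}$ is stationary. Given the past up to index $j$, the law of $(W_i,r_i)_{i\ge j+l}$ is within $(1-\delta)^l$ of its unconditional law. The covariance inequality for $\varphi$-mixing sequences [Billingsley (1968), Section 20, Lemma 1] therefore gives a constant $c_0$ such that, for every square integrable $\xi_j=\xi(W_j,r_j)$,

$$\operatorname{Var}^*\xi_1+2\sum_{j\ge2}|\operatorname{Cov}^*(\xi_1,\xi_j)|\le c_0\mathbf E^*\xi_1^2.\tag{3.2}$$

Write $W=W_1$, $r=r_1$ and $\bar F(u)=\mathbf P^*(r>u)$. By Kac's formula $\mathbf E^*r=\pi(E)/\pi(C)$, so null recurrence means $\mathbf E^*r=\infty$. For $x\ge1$ define

$$h_x(w)=\frac1x\sum_i(i\wedge x)F_w(i),\qquad a(x)=\frac{x}{\mathbf E^*(r\wedge x)}=\frac1{\mathbf E^*h_x(W)}.$$

The function $a$ is familiar from renewal theory [Erickson (1973)]. It is nondecreasing and tends to infinity, and

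$$a(cx)\le ca(x)\ \ (c\ge1),\qquad \bar F_w(x)\le h_x(w),\qquad \bar F(x)\le1/a(x).\tag{3.3}$$

In proofs, $a$ without an argument means $a(n)$, and $I$ is the set of integers in $[a/K,Ka]$.

LEMMA 3.1. *Let $\lambda$ be any initial law.*

(a) *Chains with laws $\mathbf P_\lambda$ and $\mathbf P^*$ can be built from independent $\omega_0,\omega_0^*$ and common $\omega_1,\omega_2,\dots$ so that, for a finite random variable $T$, we have $N_n=N^*_{n-T}$ for all large $n$. In particular, $|N_n-N_n^*|\le|T|$ eventually.*

(b) $\lim_{K\to\infty}\limsup_n\mathbf P_\lambda(N_n\notin I)=0$.

PROOF. Give the two chains the same gaps from the first reset on. Their visit times then eventually differ by a constant $T$, which proves (a).

For (b) it now suffices to consider $\mathbf P^*$. The sum $\sum_{j\le m}(r_j\wedge n)/n$ has mean $m/a$ and, by (3.2), variance at most $c_0m/a$. It is at least 1 if $N_n\le m$ and at most 1 otherwise. Thus $\mathbf P^*(N_n\le m)\le m/a$, and $\mathbf P^*(N_n>m)\le c_0(m/a)(m/a-1)^{-2}$ for $m>a$. □

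3.3. *Conditions on the gaps.* The first condition is the negligibility described in Section 2.

**A₁.** $a(n)\,\mathbf E^*h_n(W)^2\to0$.

Since $h_n\to0$ pointwise, A₁ holds whenever $a(n)h_n(W)$ has an integrable envelope. This includes every positive recurrent chain.

The second condition says that time $n$ usually falls well inside a long absence.

**A₂.** $\lim_{\varepsilon\downarrow0}\limsup_n\mathbf P^*(N_{(1+\varepsilon)n}>N_{(1-\varepsilon)n})=0$.

LEMMA 3.2. *If $u(n)=\mathbf E^*N_n$ is regularly varying with index $\beta\in[0,1)$, then* A₂ *holds.*

By Lemma 3.1 of KT and the ratio limit theorem used there, this covers their β-null recurrent chains.

PROOF. Let $x\in C$. Restarting the chain at the first reset gives $\mathbf E_xN_n\le\delta^{-1}+\mathbf E_\nu N_n$. Also, A₀ gives $\mathbf E_xN_n\ge\delta\mathbf E_\nu N_n-1$. Hence $\inf_{x\in C}\mathbf E_xN_n\ge\delta u(n)-2$.

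Let $p_n$ be the probability in A₂. Stopping at the first visit after time $(1-\varepsilon)n$, we obtain

$$p_n\{\delta u(\varepsilon n)-2\}\le u((1+2\varepsilon)n)-u((1-\varepsilon)n).$$

Thus $\limsup_np_n\le\delta^{-1}\varepsilon^{-\beta}\{(1+2\varepsilon)^\beta-(1-\varepsilon)^\beta\}$, which tends to zero with $\varepsilon$. □

The third condition is of Harnack type. It compares the laws $F_w$ with a single law, whose tail is arbitrary.

**A₃.** There are a law $f$ on the positive integers with two consecutive atoms, integers $i_0,s_0\ge0$, a number $\varepsilon_0\in(0,1)$, a function $\Gamma\ge1$ and a set $\mathscr W_0$ such that:

(i) $F_w(i)\le\Gamma(w)f(i)$ for all $w$ and $i>i_0$, and $\sup_{x\in C}\mathbf E_x\Gamma(W_1)^4<\infty$;

(ii) $F_w(i+s_0)\ge\varepsilon_0f(i)$ for $w\in\mathscr W_0$ and all $i$, and $\inf_{x\in C}\mathbf P_x(W_1\in\mathscr W_0)>0$.

Suppose A₃ holds and $\mathbf E^*r^2=\infty$. Then $f$ has infinite variance. Let $\bar f$ be its tail, and put $c_1=\varepsilon_0\inf_{x\in C}\mathbf P_x(W_1\in\mathscr W_0)$ and $c_2=1/\bar f(i_0)$. For $x\in C$ and $u\ge0$,

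$$\mathbf P_x(r_1>u)\ge c_1\bar f(u),\qquad \bar F_w(u)\le c_2\Gamma(w)\bar f(u).\tag{3.4}$$

Summing over $u<n$ gives $a(n)h_n\le c_2\Gamma/c_1$, so A₁ holds. The events $\{S_m\le y<S_{m+1}\}$ are disjoint, so for every initial law and every $y$ we also have

$$\sum_{m\ge0}\mathbf E_\lambda[\bar f(y-S_m);\,S_m\le y]\le1/c_1.\tag{3.5}$$

**4. Asymptotic independence of the sample size.**

4.1. *General recurrent chains.* We first characterize a weak form of independence. Put

$$\varrho(M,y)=\frac1M\sum_{l=1}^M\mathbf E^*\big|\mathbf P^*(S_l>y\mid\mathscr G)-\mathbf P^*(S_l>y)\big|.$$

LEMMA 4.1. (a) *If* A₁ *holds, then $\varrho(M):=\sup_y\varrho(M,y)\to0$ as $M\to\infty$.*

(b) *If $\varrho([Ka(n)],n)\to0$ for every $K>0$, then* A₁ *holds.*

PROOF. We work under $\mathbf P^*$ and omit the star.

(a) Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon^3$. Let $x$ be the least integer with $a(x)\ge\eta M$. Then $x\to\infty$, and $a(x)\le2\eta M$ for large $M$. For $l\le M$ write $S_l=A_l+B_l$, where

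$$A_l=\sum_{j\le l}r_j\wedge x,\qquad B_l=\sum_{j\le l}(r_j-x)^+.$$

Let $\mu=\mathbf E(r\wedge x)$ and $D=\lceil\varepsilon M\rceil$. By (3.2), $\operatorname{Var}A_l\le c_0Mx\mu=c_0Ma(x)\mu^2$. Hence

$$\mathbf P(|A_l-l\mu|>D\mu)\le2c_0\varepsilon.\tag{4.1}$$

Let $\Pi$ be a unit rate compound Poisson process whose jumps are distributed as $(r-x)^+$. We claim that

$$\sup_b|\mathbf P(B_l>b\mid\mathscr G)-\mathbf P(\Pi_l>b)|\le e_l,\tag{4.2}$$

where

$$e_l=\sum_{j\le l}\bar F_{W_j}(x)^2+\sup_{u\ge x}\Big|\sum_{j\le l}\bar F_{W_j}(u)-l\bar F(u)\Big|.$$

By the inequality of Le Cam (1960), the first term bounds the total variation error made in replacing the conditional law of $B_l$ by its accompanying compound Poisson law. For the second term, let $\Lambda_0,\Lambda_1$ be finite Lévy measures on $(0,\infty)$. Let $\zeta_\theta$ be compound Poisson with Lévy measure $(1-\theta)\Lambda_0+\theta\Lambda_1$. Then

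$$\frac{d}{d\theta}\mathbf P(\zeta_\theta>b)=\mathbf E\big[(\Lambda_1-\Lambda_0)((b-\zeta_\theta,\infty));\ \zeta_\theta\le b\big].$$

This is bounded by the largest difference between the two tails, which proves (4.2).

Next, $\max_{l\le M}\mathbf Ee_l\to0$. Indeed, the first term of $e_l$ has mean at most $M\mathbf Eh_x^2\le\eta^{-1}a(x)\mathbf Eh_x^2\to0$. For fixed $u\ge x$, the centered sum in the second term has variance at most $c_0M\mathbf Eh_x^2$. Given $\gamma>0$, since $l\bar F(x)\le1/\eta$, we can split the integers $u\ge x$ into at most $1+1/(\eta\gamma)$ intervals on which $l\bar F$ varies by at most $\gamma$. By monotonicity, the supremum exceeds the maximum over their finite end points by at most $\gamma$. The assertion follows.

Put $\Phi(s)=\mathbf P(s\mu+\Pi_s>y)$ for $s\ge0$, and $\Phi(s)=0$ for $s<0$. Both $\Pi$ and $\Phi$ are nondecreasing. Therefore (4.1) and (4.2) give

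$$\mathbf E|\mathbf P(S_l>y\mid\mathscr G)-\Phi(l)|\le\Phi(l+D)-\Phi(l-D)+\mathbf Ee_l+2c_0\varepsilon.$$

The differences of $\Phi$ sum over $l$ to at most $2D$, whatever $y$ is. Since $\mathbf E|\xi-\mathbf E\xi|\le2\mathbf E|\xi-c|$ for any constant $c$, we get $\limsup\varrho(M)\le4(1+c_0)\varepsilon$.

(b) Put $\psi_j=\mathbf E(1-e^{-r_j/n}\mid W_j)$, so that $h_n(W_j)/2\le\psi_j\le h_n(W_j)$. Then

$$L_l:=\prod_{j\le l}(1-\psi_j)=\int_0^\infty e^{-s}\,\mathbf P(S_l\le sn\mid\mathscr G)\,ds.$$

For fixed $s$, the ratio $a([sn])/a(n)$ stays bounded away from zero and infinity. The hypothesis and dominated convergence give $\sum_{l\le a}\mathbf E|L_l-\mathbf EL_l|=o(a)$.

The sequence $L_l$ decreases from $L_0=1$, and $0\le\mathbf EL_{l-1}-\mathbf EL_l\le1/a$. Let $d=[\theta a]$ with $0<\theta<1/2$. Comparing $L_l$ with its averages over the $d$ preceding and the $d$ following indices, we find

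$$\max_{l\le a/2}|L_l-\mathbf EL_l|\le\theta+d^{-1}\sum_{l\le a}|L_l-\mathbf EL_l|.$$

So the left side tends to zero in probability. Now $\psi_lL_{l-1}=L_{l-1}-L_l$, and $\mathbf EL_l\ge1/2$ for $l\le a/2$. It follows that $\max_{l\le a/2}h_n(W_l)\to0$ in probability.

Let $J$ count the indices $l\le a/2$ with $h_n(W_l)>\varepsilon$. By (3.2) and the Cauchy–Schwarz inequality, $\mathbf P(J>0)\ge\mathbf EJ/(\mathbf EJ+c_0)$. Hence $a\mathbf P(h_n>\varepsilon)\to0$. Finally, $a\mathbf Eh_n^2\le\varepsilon+a\mathbf P(h_n>\varepsilon)$. □

Let $U$ be uniform on $(0,1)$ and independent of the chain. For $\theta\in(0,1)$ put $N_n^\theta=[(1-\theta U)N_n]$.

THEOREM 4.1. *Condition* A₁ *holds if and only if, under $\mathbf P^*$ and for every $\theta\in(0,1)$,*

$$\mathbf E\,\big\|\mathscr L(N_n^\theta\mid\mathscr G)-\mathscr L(N_n^\theta)\big\|\to0.\tag{4.3}$$

*In that case* (4.3) *holds under every initial law.*

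PROOF. Let $\kappa_l$ be the law of $[(1-\theta U)l]$. Comparing two uniform densities gives

$$\|\kappa_l-\kappa_{l+1}\|\le\{\theta(l+1)\}^{-1}.\tag{4.4}$$

Assume A₁. Let $l_0,l_1$ be the end points of $I$, and replace $N_n$ by the nearest point of $I$. The conditional law of the randomized size becomes

$$\kappa_{l_1}+\sum_{l=l_0}^{l_1-1}\mathbf P^*(S_l>n\mid\mathscr G)(\kappa_l-\kappa_{l+1}).$$

So the left side of (4.3) is at most $2\mathbf P^*(N_n\notin I)+K^2\varrho(l_1)/\theta$. Lemmas 4.1(a) and 3.1(b) give (4.3).

For a general $\lambda$, use the coupling of Lemma 3.1(a). By (4.4), the conditional laws of the two randomized sizes, given all the $\omega$'s, differ by $o(1)$ in mean. The conditional law for the stationary chain depends only on its record and is asymptotically nonrandom. This gives (4.3) under $\mathbf P_\lambda$.

Conversely, at most $1+\theta(Ka+1)/(1-\theta)$ integers $l\le Ka$ satisfy $N_n^\theta\le l<N_n$. Thus (4.3) implies $\limsup\varrho([Ka],n)\le2\theta/(1-\theta)$. Let $\theta\downarrow0$ and apply Lemma 4.1(b). □

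4.2. *Chains with long absences.* We now remove the randomization. For a function $k$ with nonnegative integer values, put

$$\Delta_n(k)=\sum_m\mathbf E\big|\mathbf P(N_n=m\mid\mathscr G_{m-k(m)})-\mathbf P(N_n=m)\big|.$$

Let $N_n'$ be a copy of $N_n$ that is independent of the chain. Then $\Delta_n(k)/2$ bounds the total variation distance between the laws of

$$(N_n;\,Z_1,\dots,Z_{N_n-k(N_n)})\quad\text{and}\quad(N_n';\,Z_1,\dots,Z_{N_n'-k(N_n')}).$$

THEOREM 4.2. (a) *Assume* A₁ *and* A₂*. If $k(m)/\log m\to\infty$, then $\Delta_n(k)\to0$ under every initial law.*

(b) *If $\Delta_n(k)\to0$ under $\mathbf P^*$ for some $k$ with $k(m)=o(m)$, then* A₁ *holds.*

PROOF. (a) Consider first $\mathbf P^*$, and omit the star. The terms with $m\notin I$ contribute at most $2\mathbf P(N_n\notin I)$. Conditional expectation is a contraction in $L^1$. We may therefore replace $k(m)$, for $m\in I$, by the smaller constant $k=\lceil c\log a\rceil$, with $c$ so large that $a(1-\delta)^k\to0$.

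Put $x=[\varepsilon n]$ and $l=m-k$, and define

$$A_m=\{S_l\le n-x,\ S_l+r_m>n\},\qquad D_m=\{S_{m-1}-S_l>x,\ r_m>x\}.$$

Let $O_n$ be the event that $C$ is visited during $(n-x,n+x]$. Then

$$\{N_n=m\}\,\triangle\,A_m\subseteq(\{N_n=m\}\cap O_n)\cup D_m.\tag{4.5}$$

To see this, suppose $N_n=m$ and $O_n$ fails. Then $S_{m-1}\le n-x$ and $S_m>n+x$, so $A_m$ can fail only on $D_m$. Conversely, if $A_m$ holds and $N_n\ne m$, then $r_m>x$ and $S_{m-1}>n$, so $D_m$ holds.

The conditional independence of the gaps, (3.2) and A₁ give

$$\mathbf P(D_m)\le\sum_{l<j<m}\mathbf E\,h_x(W_j)h_x(W_m)\le k\,a(x)^{-2}+c_0\mathbf Eh_x^2=o(1/a).$$

Define $g(s)=\bar F(n-s)1(s\le n-x)$. Given the record and the gaps up to index $l$, the probability of $A_m$ is within $(1-\delta)^k$ of $g(S_l)$. The function $g$ increases to at most $\bar F(x)$ and then drops to zero. Hence $g(s)=\sum_y\gamma_y1(s\le y)$ with $\sum_y|\gamma_y|\le2\bar F(x)$. It follows that

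$$\sum_{m\in I}\mathbf E|\mathbf P(A_m\mid\mathscr G_{m-k})-\mathbf P(A_m)|\le2\bar F(x)\,Ka\,\varrho([Ka])+2Ka(1-\delta)^k.$$

This tends to zero by (3.3) and Lemma 4.1(a). Together with (4.5) we obtain

$$\limsup_n\Delta_n\le2\limsup_n\mathbf P(N_n\notin I)+2\limsup_n\mathbf P(O_n).$$

Let $K\to\infty$ and $\varepsilon\downarrow0$.

For a general $\lambda$, Lemma 3.1(a) and A₂ give $\mathbf P(N_n\ne N_n^*)\to0$. Conditioning $\{N_n^*=m\}$ on $\omega_0,\omega_0^*,\omega_1,\dots,\omega_l$ has the same effect as conditioning on $\mathscr G_l^*$. Hence $\Delta_n\le\Delta_n^*+o(1)$.

(b) Put $d=\max_{m\le2Ka}k(m)=o(a)$. For large $n$, the inequalities $l\le Ka$ and $m>l+d$ imply $m-k(m)\ge l$. Summing over these $m$ gives

$$\mathbf E|\mathbf P(N_n>l+d\mid\mathscr G_l)-\mathbf P(N_n>l+d)|\le\Delta_n(k).$$

Moreover, $\mathbf P(N_n>l\mid\mathscr G_l)=\mathbf P(S_l\le n\mid\mathscr G)$ and $\sum_l\mathbf P(l<N_n\le l+d)\le d$. Thus $\varrho([Ka],n)\le\Delta_n(k)+2d/[Ka]\to0$, and Lemma 4.1(b) applies. □

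4.3. *Arbitrary tails.* The next theorem does not assume A₂, and it describes the joint law of $N_n$ and the entire record.

THEOREM 4.3. *Assume* A₃ *and $\mathbf E^*r^2=\infty$; the latter holds for every null recurrent chain. For each initial law there are functions $\ell_{n,m}$ with $0\le\ell_{n,m}\le c_2\Gamma/c_1$ and $\mathbf E\ell_{n,m}(W_m)=1$ such that*

$$\sum_{m\ge1}\mathbf E\big|\mathbf P(N_n=m\mid\mathscr G)-\mathbf P(N_n=m)\,\ell_{n,m}(W_m)\big|\to0.\tag{4.6}$$

*Consequently, $\Delta_n(k)\to0$ whenever $k(m)\to\infty$.*

PROOF. Let $\omega=(\omega_0,\omega_1,\dots)$. Put $\mu_m(s)=\mathbf P(S_m=s\mid\omega)$ and $g(s)=\bar f(n-s)1(s\le n)$. The first three parts of the proof show that, for fixed $K$,

$$\sum_{m\in I}\sum_sg(s)\,\mathbf E|\mu_m(s)-\mathbf E\mu_m(s)|\to0.\tag{4.7}$$

The fourth part deduces the theorem.

*Part 1.* For a nonnegative variable $\xi$, factoring $\xi-(\mathbf E\sqrt\xi)^2$ gives

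$$\mathbf E|\xi-\mathbf E\xi|\le4(\operatorname{Var}\sqrt\xi)^{1/2}(\mathbf E\xi)^{1/2}.$$

By (3.5) and the Cauchy–Schwarz inequality, it suffices to prove that $\sum_{m\in I}\sum_sg(s)\operatorname{Var}\sqrt{\mu_m(s)}\to0$.

Now $\mu_m(s)$ is a function of the independent variables $\omega_0,\dots,\omega_m$. Let $\mu_m^{(j)}$ result from replacing $\omega_j$ by an independent copy $\omega_j'$. By the Efron–Stein inequality [Steele (1986)], the last sum is at most $\frac12\sum_{0\le j\le Ka}Q_j$, where

$$Q_j=\sum_{m\in I,\ m\ge j}\ \sum_sg(s)\,\mathbf E\Big(\sqrt{\mu_m(s)}-\sqrt{\mu_m^{(j)}(s)}\Big)^2.$$

We show that $Q_j=o(1/a)$ uniformly in $j\ge1$, and that $Q_0=o(1)$.

*Part 2.* Fix $j\ge1$, and mark the modified chain by primes. Let $j+\tau$ be the first reset after $j$, so that $\mathbf P(\tau>l)=(1-\delta)^l$. Outside the block $B=\{j,\dots,j+\tau-1\}$ we have $W_i=W_i'$, and there we give both chains the same gaps.

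By A₃(ii), when $W_i\in\mathscr W_0$ we may draw $r_i$ with probability $\varepsilon_0$ from $f$ shifted by $s_0$, and otherwise from a residual law. In the first case call the gap *free*. Given the past, each gap is free with probability at least $c_1$.

Let $m_0=\min I$ and $M=[c_1m_0/4]$. Let $\Omega_0$ be the event that at least $M$ free gaps have indices in $\{1,\dots,m_0\}\setminus B$. The geometric tail of $\tau$ and Chernoff's bound give $\mathbf P(\Omega_0^c)=O(e^{-ca})$ for some $c>0$. On $\Omega_0$, call the first $M$ of these gaps *reserved*.

Let $\mathscr H$ be generated by $\omega$, $\omega_j'$, the positions of the free gaps outside $B$, and all unreserved gaps outside $B$. Suppose $\Omega_0$ holds and $m\ge m_0$. Given $\mathscr H$, the variables $S_m$ and $S_m'$ then have the laws

$$\alpha_m=f^{*M}*\mathop{\ast}_{i\in B,\ i\le m}F_{W_i},\qquad \alpha_m'=f^{*M}*\mathop{\ast}_{i\in B,\ i\le m}F_{W_i'},$$

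both shifted by the same $\mathscr H$-measurable amount $R_m$.

Let $H$ be the Hellinger distance defined in the Appendix. Replace the factors $F_{W_i}$ and $F_{W_i'}$ by $f$, one at a time. Lemma A.1 gives

$$H(\alpha_m,\alpha_m')\le D:=\epsilon_MM^{-1/2}\sum_{i\in B}\{\Gamma(W_i)+\Gamma(W_i')\},\tag{4.8}$$

where $\epsilon_M\to0$.

*Part 3.* The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex. Conditioning on $\mathscr H$ therefore yields

$$Q_j\le\mathbf E\Big[1_{\Omega_0}\sum_{m\ge m_0\vee j}\ \sum_ug(R_m+u)\big(\sqrt{\alpha_m(u)}-\sqrt{\alpha_m'(u)}\big)^2\Big]+O(ae^{-ca}).$$

Put $m_1=m_0\vee(j+\tau)$. At most $\tau$ terms have $m<m_1$. Since $g\le1$, each of them is at most $D^2$.

For $m\ge m_1$ the laws $\alpha_m,\alpha_m'$ no longer depend on $m$, and $R_m-R_{m_1}=r_{m_1+1}+\cdots+r_m$. The index $m_1$ is a stopping time. The history up to $m_1$ determines $\Omega_0$, $R_{m_1}$ and the two laws. Given that history, the later gaps are those of a chain started at $V_{m_1+1}$. By (3.5), for each $u$ the conditional mean of $\sum_{m\ge m_1}g(R_m+u)$ is at most $1/c_1$. Since also $H^2\le2$,

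$$Q_j\le\mathbf E[(\tau+c_1^{-1})(D^2\wedge2)]+O(ae^{-ca}).\tag{4.9}$$

We have $\{\sum_{i\in B}\Gamma(W_i)\}^2\le\tau\sum_{l\ge0}\Gamma(W_{j+l})^21(\tau>l)$, and likewise for the primed chain. The fourth moment bound in A₃(i), the geometric tail of $\tau$ and the Cauchy–Schwarz inequality show that the expectation in (4.9) is $O(\epsilon_M^2/M)=o(1/a)$, uniformly in $j$.

For $j=0$ the block is $\{1,\dots,\tau-1\}$, and the delay $t_1$ also changes. Include the delays in $\alpha_m$ and $\alpha_m'$. By Lemma A.1 this adds $|t_1-t_1'|\epsilon_MM^{-1/2}$ to $D$. Then (4.9) and dominated convergence give $Q_0\to0$. This proves (4.7).

*Part 4.* We have

$$\mathbf P(N_n=m\mid\omega)=\sum_{s\le n}\mu_{m-1}(s)\bar F_{W_m}(n-s).$$

Define $\phi_m(w)=\sum_{s\le n}\mathbf E\mu_{m-1}(s)\,\bar F_w(n-s)$. The conditional mean of $\Gamma(W_m)$ given $\omega_0,\dots,\omega_{m-1}$ is bounded. So (3.4) and (4.7) give

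$$\sum_{m-1\in I}\mathbf E|\mathbf P(N_n=m\mid\omega)-\phi_m(W_m)|\to0.$$

In particular, $\sum_{m-1\in I}|\mathbf P(N_n=m)-\mathbf E\phi_m(W_m)|\to0$.

Put $\ell_{n,m}=\phi_m/\mathbf E\phi_m(W_m)$, or $\ell_{n,m}=1$ if the denominator vanishes. The two inequalities in (3.4) give $\ell_{n,m}\le c_2\Gamma/c_1$. Conditioning on $\mathscr G$ and using Lemma 3.1(b) for the remaining $m$, we obtain (4.6).

Finally, let $\widetilde W_m$ be produced by $\omega_{m-k+1},\dots,\omega_m$ from a fixed state in $C$. It is independent of $\mathscr G_{m-k}$, and it equals $W_m$ unless none of these $k$ variables is a reset. By the Cauchy–Schwarz inequality, uniformly in $n$ and $m>k$,

$$\mathbf E\big|\mathbf E\{\ell_{n,m}(W_m)\mid\mathscr G_{m-k}\}-1\big|=O((1-\delta)^{k/2}).\tag{4.10}$$

Together with (4.6), this proves the last assertion. □

The infinite variance cannot be dispensed with.

PROPOSITION 4.1. *Suppose $\pi(E\setminus C)>0$ and $\mathbf E^*r^2<\infty$. Then, under $\mathbf P^*$, $\liminf_n\Delta_n(k)>0$ for every $k$ with $k(m)=o(m)$.*

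PROOF. Put $\mu=\mathbf E^*r>1$ and $\xi_j=\mathbf E^*(r_j\mid W_j)-\mu$. By geometric mixing, $\chi(x)=\sum_{j\ge1}\mathbf E_x\xi_j$ converges in $L^2$. The asymptotic variance $\sigma^2$ of the sums of the $\xi_j$ equals the variance of the martingale difference $\xi_j+\chi(V_{j+1})-\chi(V_j)$. If $j-1$ and $j$ are both resets, then $\xi_j=1-\mu\ne0$, while $V_j$ and $V_{j+1}$ are iid. Hence $\sigma^2>0$.

Let $m=[n/\mu]$ and $l=[m/2]$. By the functional central limit theorem for $\varphi$-mixing sequences [Billingsley (1968), Theorem 20.1], $n^{-1/2}(S_m-n,\sum_{j\le l}\xi_j)$ is asymptotically centered normal. The limiting covariance of its components is $\sigma^2/(2\mu)>0$. So the events $\{N_n\le m\}$ and $\{\sum_{j\le l}\xi_j>0\}$ have a positive limiting covariance. The second event belongs to $\mathscr G_l$, and $N_n-k(N_n)\ge l$ with probability tending to one. The claim follows. □

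**5. Asymptotics for nonparametric statistics.** For each $m$, let $\Theta_m$ be a measurable function of $m$ observations, with values in a separable metric space. It may involve unknown parameters, as a normalized estimation error or a coverage indicator does. Unless other arguments are shown, it is evaluated at $Z_1,\dots,Z_m$.

THEOREM 5.1. *Let $\lambda$ be any initial law. The conclusions below hold under $\mathbf P_\lambda$.*

(a) *Suppose $\Theta_m\Rightarrow Q$ for the stationary record. Let the hypotheses of Theorem* 4.2(a) *hold, or those of Theorem* 4.3 *with $k(m)\to\infty$, and let $k(m)=o(m)$. Then, with $k=k(N_n)$,*

$$\Theta_{N_n-2k}(Z_{k+1},\dots,Z_{N_n-k})\Rightarrow Q.$$

(b) *Suppose* A₁ *holds and $\Theta_m\Rightarrow Q$ under $\mathbf P_\lambda$. Then $\Theta_{N_n^\theta}\Rightarrow Q$ for every $\theta\in(0,1)$. If in addition, for all $\varepsilon>0$,*

$$\lim_{\theta\downarrow0}\limsup_m\mathbf P_\lambda\Big(\max_{m\le l\le(1+\theta)m}\operatorname{dist}(\Theta_l,\Theta_m)>\varepsilon\Big)=0,\tag{5.1}$$

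*then $\Theta_{N_n}\Rightarrow Q$.*

(c) *Suppose* A₃ *holds and $\mathbf E^*r^2=\infty$. If, under $\mathbf P_\lambda$, $\Theta_m\Rightarrow Q$ and $\operatorname{dist}(\Theta_m,\Theta_{m-1})\to0$ in probability, then $\Theta_{N_n}\Rightarrow Q$.*

*In* (a) *and* (c)*, the conditional law of the statistic given $N_n$ also converges weakly to $Q$, in probability.*

PROOF. Let $\phi$ be Lipschitz with $|\phi|\le1$. Recall that $N_n\to\infty$.

(a) Denote the trimmed statistic by $\Theta^\circ$. On $\{N_n=m\}$ it agrees with a $\mathscr G_{m-k(m)}$-measurable variable. The law of $(Z_j)_{j>k}$ is within $(1-\delta)^k$ of the stationary law. Hence

$$\sum_m\big|\mathbf E_\lambda[\phi(\Theta^\circ);N_n=m]-\mathbf P_\lambda(N_n=m)\,\mathbf E^*\phi(\Theta_{m-2k(m)})\big|\le\Delta_n(k)+o(1).\tag{5.2}$$

Both assertions follow.

(b) By Theorem 4.1, replacing $N_n^\theta$ by a copy independent of the record changes the joint law by $o(1)$. This proves the first assertion. For $\theta\le1/2$ we eventually have $N_n^\theta\le N_n\le(1+3\theta)N_n^\theta$. The same replacement and (5.1) then show that $\operatorname{dist}(\Theta_{N_n},\Theta_{N_n^\theta})$ is small in probability when $\theta$ is small.

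(c) By (4.6), it suffices to show that $\mathbf E_\lambda\phi(\Theta_m)\ell_{n,m}(W_m)\to\int\phi\,dQ$ as $m\to\infty$, uniformly in $n$. For fixed $k$ we have $\phi(\Theta_m)-\phi(\Theta_{m-k})\to0$ in $L^2$, and the variables $\ell_{n,m}(W_m)$ are bounded in $L^2$. So we may replace $\Theta_m$ by $\Theta_{m-k}$. By (4.10), removing the factor $\ell_{n,m}(W_m)$ then costs $O((1-\delta)^{k/2})$. Let $m\to\infty$ and then $k\to\infty$. □

REMARK 5.1. The stationary record is a geometrically $\varphi$-mixing regression sample. Its design distribution is $\pi(\cdot\cap C)/\pi(C)$, and its response $Y_j$ has conditional law $P(V_j,\cdot)$ given the past. The right side of (5.2) does not depend on the statistic. Suppose, for example, that a confidence band has asymptotically correct coverage for this sample, with its bandwidth selection and bootstrap calibration included. Under the hypotheses of (a), it then has the same coverage for the trimmed nonstationary sample, even conditionally on $N_n$. The assumptions of the stationary theorem must be checked for the record, but nothing about the recurrence index has to be estimated.

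REMARK 5.2. The window is fixed, and we give no rates of approximation. Condition A₀ generally excludes higher-order autoregressions written in state space form. For chains that satisfy A₁ but neither A₂ nor A₃, our only transfer result is part (b).

**6. Examples.** In the first two examples $E=\mathbb R^d$, the chain is assumed to be Harris recurrent, and $C=\{|x|\le R\}$. Let $p_i(y,v)$ be the density of $X_i$ at $v$ on the event $\{X_1,\dots,X_{i-1}\notin C\}$, given $X_0=y$. For $y\notin C$ and $v\in C$,

$$F_{(y,v)}(i+1)=\frac{p_i(y,v)}{q(y,v)},\qquad q=\sum_{i\ge1}p_i.\tag{6.1}$$

For $y\in C$ the gap equals one.

EXAMPLE 6.1. Consider

$$X_{t+1}=X_t+b(X_t)+\sigma(X_t)e_{t+1},$$

where the $e_t$ are iid standard normal and $b$, $\sigma$ and $\sigma^{-1}$ are bounded and measurable. Then A₀ and A₃ hold.

Indeed, for some $c\ge1$ the transition density satisfies

$$c^{-1}e^{-c|x-y|^2}\le p(x,y)\le ce^{-|x-y|^2/c}.$$

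This gives A₀. Put $\eta=1/(13c)$. Since $|u|^2\le2|y-u|^2+2|y|^2$,

$$p(y,u)\vee p(u,y)\le c\,e^{2\eta|y|^2-\eta|u|^2}.\tag{6.2}$$

Next fix an integer $L\ge2c/\eta$, and let $|v|\le R+1$ and $u\notin C$. Consider paths from $v$ to $u$ whose $j$th point, for $0<j<L$, lies in the unit ball centered at $(R+2+j|u|/L)u/|u|$. These balls avoid $C$, and every step has length at most $|u|/L+2R+4$. The same is true of the reversed paths. Hence, for some $c_3>0$,

$$p_L(v,u)\wedge p_L(u,v)\ge c_3e^{-\eta|u|^2}.\tag{6.3}$$

For $i\ge1$ define

$$\tilde f(i+3)=\int_{C^c}\int_{C^c}e^{-\eta|u|^2}p_i(u,u')e^{-\eta|u'|^2}\,du\,du'>0.$$

For $y\notin C$ and $v\in C$, (6.2) gives

$$p_{i+2}(y,v)\le c_4e^{2\eta|y|^2}\tilde f(i+3).$$

On $\mathscr W_0=\{(y,v):R<|y|\le R+1,\ v\in C\}$, (6.3) gives

$$p_{i+2L}(y,v)\ge c_3^2\tilde f(i+3).$$

Integrating the last inequality over $v\in C$ shows that $\tilde f$ is summable. Since $p_1$ and $p_2$ are bounded, $q$ is then bounded on $\mathscr W_0$. Also $q(y,v)\ge c_3e^{-\eta|y|^2}$ by (6.3).

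By (6.1), A₃ holds with $f$ proportional to $\tilde f$, $i_0=3$, $s_0=2L-2$ and $\Gamma(y,v)=c_5e^{3\eta|y|^2}$. The fourth moment is uniformly finite because $12\eta<1/c$.

Thus Theorems 4.3 and 5.1 apply to every null recurrent model in this class, with no condition on the tail of its recurrence time. The class contains the Gaussian random walk used in KT and threshold models with unit root outer regimes. It also contains the planar Gaussian random walk, which is not β-null recurrent for any $\beta\in(0,1)$. By Proposition 4.1 the result is sharp within the class: if $k(m)\to\infty$ and $k(m)=o(m)$, then $\Delta_n(k)\to0$ under $\mathbf P^*$ if and only if $\mathbf E^*r^2=\infty$.

EXAMPLE 6.2. Gaussian tails are not needed for A₁. Let $X$ be a recurrent random walk whose steps have a finite first moment and a positive density $\zeta$ with

$$\sup_y\sup_{|z|\le1}\zeta(y+z)/\zeta(y)<\infty.$$

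Student errors with more than one degree of freedom are an example on the line. Condition A₀ is clear. Let $\tau_C=\min\{t\ge1:X_t\in C\}$ and $\kappa(y)=\mathbf E_y(\tau_C\wedge n)/n$.

For $v\in C$, the density $p_i(y,v)$ lies between two constant multiples of $\mathbf P_y(\tau_C=i)$. By (6.1), $h_n(y,v)\le c\kappa(y)$. Comparing first steps gives $\kappa(y)\le c\kappa(x)$ for $|y|\le R+1$ and $x\in C$. Averaging over the stationary law of $x$, we get $\kappa(y)\le c/a(n)$ for these $y$.

From an arbitrary $y\neq0$, the walk reaches $C$ no later than it has visited, in succession, the sets $C+(1-i/j)y$ for $i=1,\dots,j$, where $j=\lceil|y|\rceil$. Translation invariance and the subadditivity of $t\mapsto t\wedge n$ give $\kappa(y)\le cj/a(n)$. So $a(n)h_n(y,v)$ is at most a constant times $1+|y|$, and A₁ holds.

EXAMPLE 6.3. Condition A₁ is not implied by β-null recurrence. Let the chain move from $i\ge1$ to $i-1$. From $0$, let it jump to a nonnegative integer $Y$ with $\mathbf P(Y=0)>0$ and $\mathbf P(Y>i)\sim i^{-\beta}$, where $0<\beta<1$. For $C=\{0\}$ we have $r_j=Y_j+1$, so the record reveals every gap. Here

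$$a(n)\mathbf E^*h_n(W)^2\to\frac{2(1-\beta)}{2-\beta}>0.$$

By Theorem 4.2(b), no deletion of $k(N_n)=o(N_n)$ final observations gives $\Delta_n(k)\to0$.

## APPENDIX

For laws on the integers, put $H(F,G)^2=\sum_i(\sqrt{F(i)}-\sqrt{G(i)})^2$. Then $H$ is a metric, and $H^2$ is jointly convex and at most 2. Hence $H$ does not increase when both laws are convolved with a third. Also $H(F,G)^2\le\sum_i(F(i)-G(i))^2/(F(i)+G(i))$. We write $\delta_1$ for the unit mass at 1. The symmetry argument in the second half of the proof below is familiar from maximal correlation inequalities [cf. Dembo, Kagan and Shepp (2001)].

LEMMA A.1. *Let $f$ be a law on the positive integers with infinite variance and two consecutive atoms, and fix $i_0$. There are numbers $\epsilon_M\to0$ such that*

$$H(f^{*M}*\delta_1,\,f^{*M})\le\epsilon_MM^{-1/2}\tag{A.1}$$

*and*

$$H(f^{*M}*F,\,f^{*(M+1)})\le\Gamma\epsilon_MM^{-1/2}\tag{A.2}$$

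*for every $\Gamma\ge1$ and every law $F$ on the positive integers with $F(i)\le\Gamma f(i)$ for $i>i_0$.*

PROOF. Choose $u$ with $\theta=f(u)\wedge f(u+1)>0$. Let $f_K$ be $f$ conditioned on $[1,K]$, where $K\ge i_0$ and $\bar f(K)\le1/2$. Its variance $\sigma_K^2$ tends to infinity with $K$.

The law $f$ is a mixture in which the uniform law on $\{u,u+1\}$ has weight $\theta$ and $f_K$ has weight $1/4$. Put $L=[\theta M/4]$. Except on an event of exponentially small probability, at least $L$ of $M$ independent draws from $f$ come from each of these two components. Let $b_L$ be the binomial $(L,1/2)$ law and $\mu=b_L*f_K^{*L}$. By convexity,

$$H(f^{*M}*\delta_1,f^{*M})^2\le H(\mu*\delta_1,\mu)^2+O(e^{-cM}).$$

We have $b_L(x-1)+b_L(x)=2b_{L+1}(x)$ and

$$b_L(x-1)-b_L(x)=\frac{4}{L+1}\Big(x-\frac{L+1}2\Big)b_{L+1}(x).$$

Let $B$ and $\Sigma$ be independent with laws $b_{L+1}$ and $f_K^{*L}$, and put $\widetilde B=(B-\mathbf EB)/\sqrt L$. The two identities give

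$$L\,H(\mu*\delta_1,\mu)^2\le8\,\mathbf E\big[\{\mathbf E(\widetilde B\mid B+\Sigma)\}^2\big].$$

Let $\varphi$ be the centered normal density with variance $1/4$, and put $z=(x-\mathbf EB)/\sqrt L$. By Stirling's formula, $(1+|z|)\,|\sqrt L\,b_{L+1}(x)-\varphi(z)|\to0$ uniformly in $x$. Combine this with the central limit theorem for $\Sigma$. It follows that, for $s=\mathbf E(B+\Sigma)+y\sqrt L$,

$$\mathbf E(\widetilde B\mid B+\Sigma=s)=\frac{y}{1+4\sigma_K^2}+o(1),$$

uniformly for bounded $y$. The fourth moments of $\widetilde B$ are bounded, so the second moment of the conditional expectation converges. Its limit is $1/(4+16\sigma_K^2)$. Therefore

$$\limsup_M M\,H(f^{*M}*\delta_1,f^{*M})^2\le\frac{2}{\theta\sigma_K^2}.$$

Letting $K\to\infty$ proves (A.1).

For (A.2), let $\widetilde F$ be the probability that agrees with $F$ above $K$ and is proportional to $f$ on $[1,K]$. Variables with laws $F$ and $\widetilde F$ can be coupled so that they differ by at most $K$. Hence

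$$H(f^{*M}*F,\,f^{*M}*\widetilde F)\le K\,H(f^{*M}*\delta_1,f^{*M}).$$

Write $\widetilde F=gf$. The indices above $K$ contribute at most $\Gamma^2\bar f(K)$ to $\sum_i(g(i)-1)^2f(i)$. The others contribute at most $\{\Gamma\bar f(K)\}^2/(1-\bar f(K))$. So $\operatorname{Var}_fg\le2\Gamma^2\bar f(K)$.

Let $\xi_0,\dots,\xi_M$ be iid with law $f$. By symmetry, the density of $f^{*M}*\widetilde F$ with respect to $f^{*(M+1)}$ is the conditional mean of $(M+1)^{-1}\sum_ig(\xi_i)$ given $\sum_i\xi_i$. Its variance is at most $\operatorname{Var}_fg/(M+1)$, and this variance bounds the squared Hellinger distance. Thus

$$\Gamma^{-1}\sqrt M\,H(f^{*M}*F,f^{*(M+1)})\le K\sqrt M\,H(f^{*M}*\delta_1,f^{*M})+\{2\bar f(K)\}^{1/2}.$$

The right side depends on neither $F$ nor $\Gamma$. Let $M\to\infty$ and then $K\to\infty$. □
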